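# Comparing CCMN Models: Two Variances Decide Which Multi-Label Noise Is Easier

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-label data can be corrupted in several ways: relevant labels go missing, irrelevant labels are added, or both. The class-conditional multi-label noise (CCMN) framework of Xie and Huang covers all of these, and its error bounds charge each of them a constant factor. However, such bounds do not say whether a problem that is easy under one noise model stays easy under another. In this paper, we show that this is decided by two numbers: the variances of the unbiased label estimator on a relevant and on an irrelevant label. If neither variance increases, every learner can be converted to the new noise model with the same sample size and at most twice the hamming or ranking loss. If either variance increases, the sample complexity can grow by a factor linear in the number $q$ of labels. We determine the worst-case factor up to constants. At error level $\varepsilon$, it is $q$ or $q\ln(1/\varepsilon)$ for hamming loss, depending on whether the original noise is two-sided, and $q/\sqrt\varepsilon$ for ranking loss. Finally, we compare partial multi-label learning exactly with missing labels and with symmetric noise.

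## 1 Introduction

Different annotation procedures make different mistakes. A cautious annotator omits relevant labels, a generous one adds irrelevant labels, and a careless one does both. The CCMN framework [18] describes each procedure by the rates $\rho_+$ and $\rho_-$ at which relevant and irrelevant labels are flipped.

Anyone choosing between two procedures needs to know which noise is easier to learn from. The hamming loss bound in [18] suggests comparing the values of $\mu=1/(1-\rho_+-\rho_-)$. It also suggests that a wrong choice costs a constant factor, however many labels there are. But this compares two upper bounds, and a particular problem may be much easier than its bound. We therefore ask:

> *When does every multi-label problem that can be learned under one CCMN model remain learnable under another, with an overhead independent of the number of labels? When this fails, how large is the overhead?*

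In this paper, we answer both questions for the two losses studied in [18]. The criterion comes from the unbiased estimator itself. Its conditional variances are
$$v_\pm(\rho)=\frac{\rho_\pm(1-\rho_\pm)}{(1-\rho_+-\rho_-)^2}.$$
Suppose that $m$ examples give risk $\varepsilon$ under noise $\rho'$. Table 1 shows how many examples are needed, in the worst case over problems, to reach risk $3\varepsilon$ under noise $\rho$.

**Table 1.** The cost of replacing $\rho'$ by $\rho$, for $(\ln q)/q\lesssim\varepsilon\lesssim1$. Constants depend only on $\rho$ and $\rho'$.

| Case | Hamming loss | Ranking loss |
|---|---|---|
| Neither variance increases | $\le m$ | $\le m$ |
| Otherwise, with $\rho'_+\rho'_->0$ | $\Theta(mq)$ | $\Theta(mq/\sqrt\varepsilon)$ |
| Otherwise, with $\rho'_+\rho'_-=0$ | $\Theta(mq\ln(1/\varepsilon))$ | $\Theta(mq/\sqrt\varepsilon)$ |

The paper makes three contributions.

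- When neither variance increases, we convert any learner explicitly, by applying the unbiased correction to the whole algorithm. This works even when the old noise cannot be simulated from the new one.
- In every other case we prove matching upper and lower bounds. The full overhead already occurs in realizable, distribution-free learning of a finite class.
- We show that partial multi-labels and missing labels are incomparable at all positive rates, and we find the exact rate up to which either is no harder than a given symmetric noise.

## 2 Related Works

Random label noise was introduced in [2]. Unbiased losses for class-conditional noise were developed in [12] and extended to multiple labels in [18]. In [14], the variance of such losses under missing labels is studied as a source of overfitting.

The closest earlier question is that of van Rooyen and Williamson [16], who ask how to rank corruption processes. They use an operator norm to rescale upper bounds, and a contraction coefficient to rescale Le Cam lower bounds. We compare the true sample complexities of every problem, and we find a two-dimensional order that no single number can represent.

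Comparing channels is a classical subject. Blackwell's order [4] asks whether one channel can simulate another. The *less noisy* order [10] is weaker. Makur and Polyanskiy [11] characterize it by $\chi^2$-divergence and observe that it transfers information-based lower bounds. Our variance order is the less noisy order specialized to binary channels, so we do not claim the order itself as new. Its failure is exactly the condition for wiretap coding [17, 6], and Lemma 2 uses the standard random coding argument, in the one-shot style of [9]. To our knowledge, the characterization of multi-label learnability by this order and the rates in Table 1 are new.

Several other tools are borrowed. Lemma 1 is an orthogonal expansion over a product space [13]. That pairwise preferences can be rounded to a ranking without increasing bipartite loss is shown in [1]. Learning curves are bounded by information gain in [8]. Labels that describe the target appear in [3, 7], and codes are used to separate two adversarial noise models in [5].

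## 3 Formulation of the Problem

Let $\mathcal X$ be a countable instance space, and let $y\in\{0,1\}^q$ be a label vector, with $y_j=1$ if label $j$ is relevant. A *noise model* is a known pair $\rho=(\rho_+,\rho_-)$ with $\gamma=1-\rho_+-\rho_->0$. It produces $\tilde y$ according to
$$\Pr(\tilde y_j=0\mid y_j=1)=\rho_+,\qquad \Pr(\tilde y_j=1\mid y_j=0)=\rho_-.$$
Given the clean sample, all flips are independent and have these probabilities. All labels share the same rates, except where Theorem 1 allows more. We call $\rho$ *two-sided* if $\rho_+\rho_->0$.

For a prediction $a\in\{0,1\}^q$, and for a ranking $\sigma$ that puts label $j$ in position $\sigma(j)$, the hamming and ranking losses are
$$L_h(a,y)=\frac1q\sum_j|a_j-y_j|,\qquad L_r(\sigma,y)=\frac1{q^2}\#\{(j,k):y_j=1,\ y_k=0,\ \sigma(j)>\sigma(k)\}.$$
Breaking ties at random recovers the ranking loss of [18], divided by $q^2$. With $|y|=\sum_jy_j$, we have
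$$q^2L_r(\sigma,y)=\sum_jy_j\sigma(j)-\frac{|y|(|y|+1)}2.\tag{1}$$

A *$\rho$-learner* is a randomized map from a $\rho$-noisy sample and a test instance to a prediction. Its *risk* on a distribution $\mathcal D$ is its expected loss on a clean test example, when all clean examples are i.i.d. from $\mathcal D$.

A *problem* $\mathcal P$ is any set of distributions. We write $n_\rho(\mathcal P,\varepsilon)$ for the least $n\ge1$ such that some $\rho$-learner with $n$ examples has risk at most $\varepsilon$ on every $\mathcal D\in\mathcal P$. A class $\mathcal H$ of maps $\mathcal X\to\{0,1\}^q$ is identified with the problem containing every law of $(x,h(x))$ with $h\in\mathcal H$.

## 4 Comparing CCMN Models

We first define the order on noise models. We then treat the case where one model dominates the other, followed by the case where it does not.

### 4.1 Preliminaries

The *corrected label* is $\bar y_j=(\tilde y_j-\rho_-)/\gamma$. The modified loss of [18] for label $j$ is exactly $\bar y_j\phi(f_j)+(1-\bar y_j)\phi(-f_j)$. Given $y_j$, the corrected label has mean $y_j$. Its variance is $v_+(\rho)$ if $y_j=1$, and $v_-(\rho)$ if $y_j=0$.

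**Definition 1.** The model $\rho$ *dominates* $\rho'$, written $\rho\preceq\rho'$, if $v_+(\rho)\le v_+(\rho')$ and $v_-(\rho)\le v_-(\rho')$.

If $y_j$ is Bernoulli with mean $\pi$, then $\tilde y_j$ has mean $\tilde\pi=\rho_-+\gamma\pi$. The law of total variance gives
$$\frac{\tilde\pi(1-\tilde\pi)}{\gamma^2}=\pi(1-\pi)+\pi v_+(\rho)+(1-\pi)v_-(\rho).\tag{2}$$
Together with the $\chi^2$ criterion of [11], this identifies $\preceq$ with the less noisy order.

Entropy $H$, binary entropy $h_2$ and mutual information $I$ are measured in nats. The positive constants $c,C,K$ depend only on $\rho$ and $\rho'$.

### 4.2 Dominated Case

Every function of finitely many $\rho'$-noisy labels can be written uniquely as a multilinear polynomial in their corrected labels. We may evaluate this polynomial at labels corrected for a different noise model.

**Lemma 1.** *Let $\rho\preceq\rho'$. Fix an array $Y$ of clean labels, and let $\bar Y$ and $\bar Y'$ be its corrected versions under $\rho$ and $\rho'$. For every multilinear polynomial $F$ and every $b\in\mathbb R$,*
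$$\mathbb E\,(F(\bar Y)-b)^2\le\mathbb E\,(F(\bar Y')-b)^2.$$

Applying the lemma to the output probabilities of a learner, and then rounding, gives the following theorem.

**Theorem 1.** *Let $\rho\preceq\rho'$ and $L\in\{L_h,L_r\}$. For every $\rho'$-learner $A$ there is a $\rho$-learner $B$, using the same number of examples, whose expected loss is at most twice that of $A$ for every fixed clean sample and test example. In particular,*
$$n_\rho(\mathcal P,2\varepsilon)\le n_{\rho'}(\mathcal P,\varepsilon)\qquad\text{for all }\mathcal P,\ q,\ \varepsilon.$$
*For real-valued predictions under square loss, the factor 2 can be replaced by 1. Both statements allow label-dependent rates, provided that $\rho^j\preceq\rho'^j$ for every $j$.*

For hamming loss, the factor cannot be replaced by 1. Take $q=2$, one instance, one example, and the two targets $(1,0)$ and $(0,1)$. The models $\rho=(0,6/7)$ and $\rho'=(2/5,2/5)$ have variances $(0,6)$ and $(6,6)$. Under $\rho'$, copying the observed labels has risk $2/5$. Under $\rho$, both targets produce $(1,1)$ with probability $6/7$, so every learner has worst-case risk at least $3/7$. This also shows that Theorem 1 cannot be obtained by simulating $\rho'$ from $\rho$.

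### 4.3 Non-Dominated Case

In this subsection, $K$ is a sufficiently large constant and
$$q\ge2,\qquad \frac{K\ln q}{q}\le\varepsilon\le\frac1K.\tag{3}$$
In particular, $q$ is large. Define
$$\Lambda=\begin{cases}q&\text{for hamming loss, if $\rho'$ is two-sided},\\ q\ln(1/\varepsilon)&\text{for hamming loss, otherwise},\\ q/\sqrt\varepsilon&\text{for ranking loss}.\end{cases}$$

**Theorem 2.** *For all noise models $\rho,\rho'$ and every problem $\mathcal P$,*
$$n_\rho(\mathcal P,3\varepsilon)\le C\Lambda\, n_{\rho'}(\mathcal P,\varepsilon).$$

For comparison, one could run an $m$-example learner on all $2^{mq}$ labelings and select among the outputs by corrected empirical risk. Hoeffding's inequality then gives $O(mq/\varepsilon^2)$. The sharper bound comes from tracking how much information the $\rho'$-sample still holds as $\rho$-examples accumulate.

For the lower bound, we use a block of labels that contributes little to the loss. It carries a message that is readable under $\rho'$ and hidden under $\rho$. We call an assignment to this block a *key*.

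**Lemma 2.** *Let $\rho\not\preceq\rho'$. There are a block of at most $q/2$ labels, an integer $d$ with $c\varepsilon\Lambda\le d\le q$, a randomized encoder from $\{0,1\}^d$ to keys, and a decoder, with the following properties for a uniform message $w$.*

1. *The decoder recovers $w$ from the $\rho'$-noisy key, except with probability at most $q^{-6}$.*
2. *The $\rho$-noisy key $z$ satisfies $I(w;z)\le q^{-6}$.*
3. *From the clean labels outside the block, one can form a prediction with loss at most $\varepsilon/2$ for every key that the encoder can produce.*

*The constant $c$ does not depend on $K$.*

**Theorem 3.** *Let $\rho\not\preceq\rho'$.*

*(a) For every $m\ge1$ there is a finite problem $\mathcal P$ with $n_{\rho'}(\mathcal P,\varepsilon)\le m$ and $n_\rho(\mathcal P,3\varepsilon)\ge c\Lambda m$.*

*(b) There is a finite class $\mathcal H$ with*
$$n_{\rho'}(\mathcal H,\varepsilon)=1,\qquad n_\rho(\mathcal H,3\varepsilon)\ge c\Lambda,\qquad n_\rho(\mathcal H,1/200)\ge c\varepsilon\Lambda.$$

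Theorems 1–3 establish Table 1. They also have a qualitative consequence. Let $\mathcal H_q$ be a class with $q$ labels, and call the sequence $(\mathcal H_q)$ *$\rho$-learnable* if $\limsup_q n_\rho(\mathcal H_q,\varepsilon)<\infty$ for every $\varepsilon>0$.

**Corollary 1.** *For either loss, every $\rho'$-learnable sequence is $\rho$-learnable if and only if $\rho\preceq\rho'$. No two distinct noise models have the same learnable sequences.*

## 5 Partial Multi-Label Learning and Other Noise Models

As observed in [18], partial multi-label learning (PML) is the model $(0,a)$, and learning with missing labels is the model $(a,0)$. In each case one variance is zero and the other is $a/(1-a)$. For symmetric noise $(b,b)$, both variances equal $b(1-b)/(1-2b)^2$. Substituting these values gives the following.

**Corollary 2.** *PML at rate $a$ dominates symmetric noise at rate $b$ if and only if*
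$$a\le\frac{b(1-b)}{1-3b+3b^2},$$
*and the same holds for missing labels. At positive rates, neither of PML and missing labels dominates the other. Under (3), switching between them, or raising the rate of either by any fixed amount, has worst-case overhead $\Theta(q\ln(1/\varepsilon))$ for hamming loss and $\Theta(q/\sqrt\varepsilon)$ for ranking loss.*

**Table 2.** The largest PML rate judged no harder than symmetric noise at rate $b$.

| Criterion | $b=0.1$ | $b=0.2$ | $b=0.3$ | $b=0.4$ |
|---|---|---|---|---|
| Simulation: $a\le b/(1-b)$ | .111 | .250 | .429 | .667 |
| Comparing $\mu$: $a\le2b$ | .200 | .400 | .600 | .800 |
| Exact: Corollary 2 | **.123** | **.308** | **.568** | **.857** |

Simulation is too conservative, while comparing $\mu$ errs in both directions. This does not contradict the bounds of [18], which are upper bounds in terms of the Rademacher complexity of a given class.

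## 6 Conclusion

We have determined when one CCMN model can replace another, and the worst-case cost when it cannot. The two variances of the unbiased estimator give the complete criterion, and there is no regime between no sample overhead and overhead linear in $q$.

Our results concern sample size and total risk. The learners need not be computationally efficient, and the hard problems are built from codes. For distribution-free classes, the lower bound is attained at $m=1$. The optimal joint dependence on $m$ and $\varepsilon$ for such classes remains open.

## A Proof for Lemma 1

Expand $F$ around the clean array:
$$F(\xi)=\sum_S\partial_SF(Y)\prod_{i\in S}(\xi_i-Y_i).$$
The variables $\bar Y_i-Y_i$ are independent and centered, so distinct products are orthogonal. Hence
$$\mathbb E(F(\bar Y)-b)^2=(F(Y)-b)^2+\sum_{S\ne\emptyset}(\partial_SF(Y))^2\prod_{i\in S}\operatorname{Var}(\bar Y_i).$$
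The same identity holds for $\bar Y'$, and $\operatorname{Var}(\bar Y_i)\le\operatorname{Var}(\bar Y'_i)$ for every $i$. The argument allows the rates to depend on $i$. ∎

## B Proof for Theorem 1

Fix all instances, the clean training labels $Y$, and the test labels $y$. The polynomials below depend on the instances, but not on $Y$ or $y$. Define
$$\psi(g)=\frac{g^2}{g^2+(1-g)^2}\in[0,1].$$
Then $\psi(1-g)=1-\psi(g)$. The denominator is at least $1/2$, so $|\psi(g)-b|\le2(g-b)^2$ for $b\in\{0,1\}$. If $F(\bar Y')$ takes values in $[0,1]$, Lemma 1 therefore gives
$$\mathbb E|\psi(F(\bar Y))-b|\le2\,\mathbb E(F(\bar Y')-b)^2\le2\,\mathbb E|F(\bar Y')-b|.\tag{4}$$

*Hamming loss.* Let $F_j(\bar Y')$ be the probability that $A$ predicts label $j$ as relevant. Let $B$ do so with probability $\psi(F_j(\bar Y))$. Apply (4) with $b=y_j$ and average over $j$.

*Ranking loss.* Let $F_{kj}(\bar Y')$ be the probability that $A$ places $k$ before $j$, and put $p_{kj}=\psi(F_{kj}(\bar Y))$. Since $F_{kj}+F_{jk}=1$ as polynomials, $p_{kj}+p_{jk}=1$. Set $\bar\sigma_j=1+\sum_{k\ne j}p_{kj}$. For every $w\in\mathbb R^q$,
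$$\sum_jw_j\bar\sigma_j\le\sum_jw_j+\sum_{j<k}\max(w_j,w_k)=\max_\sigma\sum_jw_j\sigma(j).$$
Thus $\bar\sigma$ is in the convex hull of the rankings, and $B$ can output a random ranking with mean $\bar\sigma$. By (1), its expected loss given $\bar Y$ is $q^{-2}\sum_{y_j=1,y_k=0}p_{kj}$. Apply (4) with $b=0$ to each term.

*Square loss.* Replacing the output of $A$ by its conditional mean does not increase the loss. Write coordinate $j$ of this mean as $F_j(\bar Y')$, output $F_j(\bar Y)$, and apply Lemma 1. ∎

## C Proof for Theorem 2

Let $m=n_{\rho'}(\mathcal P,\varepsilon)<\infty$. We begin with two reductions.

First, replace each observed label by a random bit with mean $\frac12+\frac\gamma2(\bar y_j-\frac12)\in[0,1]$. This simulates symmetric noise with parameter $\gamma/2$. So we may assume that $\rho$ is symmetric and $\gamma\le1/2$. By (3), we may also assume $\varepsilon\ge1/(q\gamma^2)$.

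Second, the $n$-example learners form a countable product of simplices, which is compact and convex. The risk on each $\mathcal D$ is affine in the learner, and continuous by dominated convergence. By the minimax theorem [15], the least worst-case risk is attained and equals the supremum of the Bayes risks over finitely supported priors on $\mathcal P$. Fix such a prior.

Draw $\mathcal D$ from the prior. Then draw i.i.d. examples $(x'_i,y'_i)_{i\le m}$ and $(x_t,y_t)_{t\le T}$ from $\mathcal D$; these subscripts index examples. Let $U=(u_1,\dots,u_m)$ be the $\rho'$-noisy versions of the $y'_i$, and let $z_t$ be the $\rho$-noisy version of $y_t$. Let $\mathcal F_t$ consist of all $m+T$ instances and $z_1,\dots,z_t$. Define
$$G_t=I(U;y'_1,\dots,y'_m\mid\mathcal F_t),\qquad g_t=I(U;z_{t+1}\mid\mathcal F_t),$$
and let $e_t$ be the Bayes risk for predicting $y_{t+1}$ from $\mathcal F_t$.

Since $H(U\mid y'_1,\dots,y'_m,\mathcal F_t)$ does not depend on $t$,
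$$0\le G_t\le mq,\qquad G_t-G_{t+1}=g_t.\tag{5}$$
For a fixed $t<T$, abbreviate $y=y_{t+1}$ and $z=z_{t+1}$, and let $u$ be a $\rho'$-noisy copy of $y$. Independence of the flips, and exchangeability of the examples whose labels are unobserved in $\mathcal F_t$, give
$$G_t\le\sum_{i\le m}I(y'_i;u_i\mid\mathcal F_t)=m\,I(y;u\mid\mathcal F_t).\tag{6}$$

Each $e_t$ is attainable with $m+T-1$ noisy examples. It therefore suffices to assume that $e_t>3\varepsilon$ for all $t<T$, and to deduce $T\le C\Lambda m$.

**Lemma 3.** *Under this assumption, $g_t\ge e_t/32$ for every $t<T$.*

*Proof.* Let $a$ and $a_U$ be the Bayes predictions of $y$ given $\mathcal F_t$ and given $(\mathcal F_t,U)$. The assumed $\rho'$-learner can be run on the latter data, so $\mathbb E L(a_U,y)\le\varepsilon$.

Condition on $\mathcal F_t$, and let $e$ and $e'$ be the conditional risks of $a$ and $a_U$. For both losses, using (1) for ranking, $L(a,y)-L(a_U,y)$ is affine in $y$, with linear coefficients of absolute value at most $1/q$. Let $W(U,z)$ be this affine function evaluated at the corrected labels of $z$. Then $\mathbb E W(U,z)=e-e'$.

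Let $U^*$ be a copy of $U$ independent of $(y,z)$. Put $\alpha=L(a,y)$ and $\beta=L(a_{U^*},y)$. Optimality of $a$ gives $\mathbb E\beta\ge\mathbb E\alpha=e$. Since $\alpha,\beta\in[0,1]$, for $0<\lambda\le1$ we have
$$\mathbb E\exp(\lambda(\alpha-\beta))\le1+\lambda\mathbb E(\alpha-\beta)+\lambda^2\mathbb E(\alpha+\beta)\le1+2\lambda^2e.$$
Given $(U^*,y)$, the difference $W(U^*,z)-(\alpha-\beta)$ is a sum of $q$ independent centered terms, each with range at most $1/(q\gamma)$. Hoeffding's lemma yields
$$\ln\mathbb E\exp(\lambda W(U^*,z))\le2\lambda^2e+\frac{\lambda^2}{8q\gamma^2}\le2\lambda^2e+\frac{\lambda^2\varepsilon}8.$$
The Donsker–Varadhan inequality states that
$$I(U;z)\ge\lambda\mathbb EW(U,z)-\ln\mathbb E\exp(\lambda W(U^*,z)).$$
Taking $\lambda=1/4$ and averaging over $\mathcal F_t$, we obtain
$$g_t\ge\frac{e_t-\varepsilon}4-\frac{e_t}8-\frac\varepsilon{128}\ge\frac{5e_t}{128}.\qquad∎$$

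In particular, $g_t\ge\varepsilon/11$. By (5),
$$T\le t+11G_t/\varepsilon\qquad\text{for every }t\le T.\tag{7}$$
It remains to show that $G_t$ becomes small quickly.

**Hamming loss.** Mutual information is at most the mean divergence from any reference law. Take the law of a noisy copy of $a_U$ as the reference for $z$. This gives
$$I(y;z\mid U,\mathcal F_t)\le q\varepsilon\,\gamma\ln\frac{1+\gamma}{1-\gamma}\le q\varepsilon.$$
By the chain rule, $I(y;z\mid\mathcal F_t)\le g_t+q\varepsilon$.

Take an odd number $k$ of conditionally independent $\rho$-noisy copies of $y$. Given $\mathcal F_t$, they carry information at most $kI(y;z\mid\mathcal F_t)$ about $y$. Their coordinatewise majority $z^*$ is $y$ under symmetric noise of rate $\delta\le\exp(-k\gamma^2/2)$.

- If $\rho'$ is two-sided, choose a constant $k$ with $\delta/(1-2\delta)\le\min(\rho'_+,\rho'_-)$. With $\gamma'=1-\rho'_+-\rho'_-$, the numbers $\rho'_-+\gamma'(z^*_j-\delta)/(1-2\delta)$ lie in $[0,1]$. Independent bits with these means simulate $u$. Hence $I(y;u\mid\mathcal F_t)\le kI(y;z\mid\mathcal F_t)$.
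- Otherwise, choose $k\le C\ln(1/\varepsilon)$ with $h_2(\delta)\le\varepsilon$. Then $H(y\mid z^*)\le q\varepsilon$, so $I(y;u\mid\mathcal F_t)\le H(y\mid\mathcal F_t)\le kI(y;z\mid\mathcal F_t)+q\varepsilon$.

In both cases, (6) gives $G_t\le mk(g_t+2q\varepsilon)$. By (5),
$$G_{t+1}-2mkq\varepsilon\le\Big(1-\frac1{mk}\Big)(G_t-2mkq\varepsilon).$$
Let $t_0=\lceil mk\ln(1/\varepsilon)\rceil$. If $T\ge t_0$, then $G_{t_0}\le3mkq\varepsilon$, and (7) gives $T\le t_0+33mkq$. Since $\ln(1/\varepsilon)\le q$, in any case $T=O(mkq)=O(m\Lambda)$.

**Ranking loss.** Fix a ranking $\sigma$. If $|y|=s$ and $y^*$ indicates the first $s$ labels of $\sigma$, then (1) gives
$$q^2L_r(\sigma,y)=\sum_j|y_j-y^*_j|\,\big|\sigma(j)-s-\tfrac12\big|.$$
Summing over $s$ and over the sets where $y$ and $y^*$ differ, we get for every $\lambda>0$
$$\sum_y\exp(-\lambda q^2L_r(\sigma,y))\le(q+1)\prod_{i\ge1}\big(1+e^{-\lambda(i-1/2)}\big)^2\le(q+1)e^{2/\lambda}.$$
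Apply Gibbs' inequality with the Bayes ranking given $\mathcal F_t$, and take $\lambda=1/(q\sqrt{e_t})$:
$$H(y\mid\mathcal F_t)\le\lambda q^2e_t+\frac2\lambda+\ln(q+1)\le4q\sqrt{e_t}.$$
The last step uses $\ln(q+1)\le\sqrt q\le q\sqrt{e_t}$.

By (6) and Lemma 3, $g_t\ge G_t^2/(512m^2q^2)$. Thus $1/G_t$ increases by at least $1/(512m^2q^2)$ per step while $G_t$ is positive, and $G_t\le512m^2q^2/t$. Let $t_0=\lceil mq/\sqrt\varepsilon\rceil$. Either $T<t_0$, or (7) applies at $t_0$. In both cases $T=O(mq/\sqrt\varepsilon)$. ∎

## D Proof for Lemma 2

Put $\ell=\lfloor\varepsilon q/4\rfloor$ for hamming loss, and $\ell=\lfloor\sqrt\varepsilon q/4\rfloor$ for ranking loss. By (3), $\ell\ge(K/8)\ln q$.

We first construct a *seed* $\theta$, uniform on at most $2^q$ values, and a random key depending on $\theta$. Let $u$ and $z$ be the $\rho'$-noisy and $\rho$-noisy versions of this key. Write $\iota(\theta;u)=\ln\big(P(u\mid\theta)/P(u)\big)$, and similarly for $z$. We will find $\beta\ge0$ and $\Delta\ge c\varepsilon\Lambda\ge c\ell$ such that
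$$\Pr\big(\iota(\theta;u)\le\beta+3\Delta\big)\le e^{-c\ell},\qquad\Pr\big(\iota(\theta;z)>\beta\big)\le e^{-c\ell}.\tag{8}$$

**Dense keys.** We use these for ranking loss, and for hamming loss when $\rho'$ is two-sided. Since $\rho\not\preceq\rho'$, some $\pi\in(0,1)$ makes (2) strictly larger for $\rho$ than for $\rho'$.

Let a uniform bit select the mean $\pi+\eta$ or $\pi-\eta$ for one label. By Taylor expansion of $h_2$, the information between this bit and the $\rho$-noisy label is
$$\frac{\gamma^2\eta^2}{2\tilde\pi(1-\tilde\pi)}+O(\eta^4),$$
and likewise for $\rho'$. For a small fixed $\eta$, the two values therefore satisfy $I_{\rho'}>I_\rho$.

Use $\ell$ independent copies as the seed and the key. Put $\kappa=(I_{\rho'}-I_\rho)/5$, $\beta=\ell(I_\rho+\kappa)$ and $\Delta=\ell\kappa$. Both information densities are sums of bounded i.i.d. variables, so Hoeffding's inequality gives (8).

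For property 3, copying the labels outside the block leaves hamming loss at most $\ell/q\le\varepsilon/4$. For ranking, place the known relevant labels first, then the block, then the known irrelevant labels. The loss is at most $\ell^2/q^2\le\varepsilon/16$.

**Sparse keys.** We use these for hamming loss when $\rho'$ is not two-sided. Exchanging 0 and 1 in the block if necessary, assume $\rho'_-=0$. Let $M=\lfloor1/\varepsilon\rfloor$, and let $\theta$ be uniform on $\{1,\dots,M\}^\ell$. The key consists of $\ell$ groups of $M$ labels. Each group contains a single 1, at the position given by $\theta$. Predicting zeros on the block proves property 3.

Under $\rho'$, each group either reveals its position or is blank. Hence $\iota(\theta;u)$ has the law of $\mathrm{Bin}(\ell,1-\rho'_+)\ln M$. There are two cases.

- Suppose $\rho_-=0$. Then $\rho\not\preceq\rho'$ means $\rho_+>\rho'_+$, and $\iota(\theta;z)$ has the law of $\mathrm{Bin}(\ell,1-\rho_+)\ln M$. Take $\kappa=(\rho_+-\rho'_+)/5$, $\beta=\ell(1-\rho_++\kappa)\ln M$ and $\Delta=\ell\kappa\ln M$.
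- Suppose $\rho_->0$. Let $P_0$ be the law of the $\rho$-noisy all-zero key. Then $P(z\mid\theta)/P_0(z)\le\rho_-^{-\ell}$. By Markov's inequality, $P_0(z)/P(z)\le e^\ell$ except with probability $e^{-\ell}$. Take $\beta=\ell\ln(e/\rho_-)$ and $\Delta=\frac18(1-\rho'_+)\ell\ln M$. For large $K$ we have $\beta\le\Delta$, so $\beta+3\Delta$ is at most half the mean of $\iota(\theta;u)$.

In both cases, Hoeffding's inequality completes the proof of (8).

**The code.** Let $d=\min(\lfloor\Delta\rfloor,q)$ and $J=\lceil e^{\beta+\Delta}\rceil$. Since $\varepsilon\Lambda\le q$, we have $d\ge c\varepsilon\Lambda$. Assign $J$ independent uniform seeds to every message. The encoder picks one of its message's seeds uniformly and generates a key from it. The decoder returns a message having a seed with $\iota(\theta;u)>\beta+3\Delta$, if there is one.

A seed independent of $u$ passes this test with probability at most $e^{-\beta-3\Delta}$, by Markov's inequality. So the decoding error, averaged over assignments, is at most
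$$e^{-c\ell}+2^dJe^{-\beta-3\Delta}\le e^{-c\ell}+2e^{-\Delta}.$$

Let $Q$ be the law of $z$ for a uniform seed. For each assignment, $I(w;z)\le\mathbb E_w\mathrm{KL}(P_{z\mid w}\|Q)$. By symmetry, the average of the right side over assignments is the first expression below, with $z$ generated from $\theta_1$:
$$\mathbb E\ln\Big(\frac1J\sum_{i=1}^J\frac{P(z\mid\theta_i)}{Q(z)}\Big)\le\mathbb E\ln\Big(1+\frac{e^{\iota(\theta_1;z)}}J\Big)\le e^{-\Delta}+(q+1)e^{-c\ell}.$$
The first inequality is Jensen's inequality over $\theta_2,\dots,\theta_J$. The second uses (8) and $e^\iota\le2^q$.

The two averages sum to at most $(q+5)e^{-c\ell}$, which is at most $q^{-6}$ for large $K$. Some assignment therefore satisfies properties 1 and 2 together. ∎

## E Proof for Theorem 3

Use the code of Lemma 2. For large $K$, we have $d\ge8$, $2^{-d/8}\le q^{-6}$, $q\ge15$ and $400\varepsilon\le1$. Let $p\in[400\varepsilon,1]$.

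**Part (a).** Put $r=\lfloor md/4\rfloor\ge md/8$. For each $s\in\{0,1\}^r$, set $s_0=1$ and define $\mathcal D_s$ as follows.

The instance is $x=(i,f)$. The index $i$ is 0 with probability $1-p$, and is otherwise uniform on $\{1,\dots,r\}$. Independently, $f$ is a uniformly random function from $\{0,1\}^r$ to $\{0,1\}^d$.

The first $\lfloor q/4\rfloor$ labels equal $s_i$, and the next $\lfloor q/4\rfloor$ equal $1-s_i$. A disjoint key block holds a fresh encoding of $f(s)$. All other labels are 0. Let $\mathcal P=\{\mathcal D_s\}_s$.

*Learning under $\rho'$.* Decode the $m$ keys to $w_1,\dots,w_m$. Choose $\hat s$ to maximize the number of examples $t$ with $f_t(\hat s)=w_t$.

Each $f_t(s)$ is uniform. By property 1 and Markov's inequality, $s$ agrees with more than $m/2$ examples, except with probability $2q^{-6}$. For $s'\ne s$, the values $f_t(s')$ are i.i.d. uniform and independent of the decoded messages. The probability that some such $s'$ agrees with more than $m/2$ examples is at most
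$$2^r\,2^m\,2^{-md/2}\le2^{-d/8}\le q^{-6}.$$
When $\hat s=s$, property 3 applies to the test example. The risk is thus at most $\varepsilon/2+3q^{-6}\le\varepsilon$.

*Learning under $\rho$.* Let $s$ be uniform. The instance is independent of $s$. Given $(s,x)$, the noisy key is independent of the other noisy labels. By property 2, one example therefore carries information at most
$$H(s_i\mid x)+I(f(s);\text{noisy key})\le p\ln2+q^{-6}\le p$$
about $s$. The examples are independent given $s$, so a sample $S$ of size $n\le r/(10p)$ has $I(s;S)\le r/10$.

Let $\alpha$ be the Bayes error for guessing $s_i$ from $S$, averaged over $i\ge1$. Fano's inequality, concavity of $h_2$ and subadditivity of entropy give
$$h_2(\alpha)\ge H(s\mid S)/r\ge\ln2-0.1>h_2(1/4).$$
Thus $\alpha>1/4$.

For any prediction, count only the loss within the first $2\lfloor q/4\rfloor$ labels. Its values under $s_i=0$ and $s_i=1$ sum to $2\lfloor q/4\rfloor/q$ for hamming loss, and to $\lfloor q/4\rfloor^2/q^2$ for ranking loss. Both sums are at least $1/25$. The test instance is independent of $(s,S)$, so
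$$\text{average risk}\ge\frac{p\alpha}{25}>\frac p{100}\qquad\text{whenever }n\le\frac r{10p}.\tag{9}$$
Taking $p=400\varepsilon$ gives $n_\rho(\mathcal P,3\varepsilon)>r/(4000\varepsilon)\ge c\Lambda m$.

**Part (b).** Now take $r=d$, fix $f$ to be the identity, and call the resulting distributions $\mathcal D^\circ_s$. The proof of (9) still applies, because $f(s)$ is uniform when $s$ is.

Call a pair $(s,\zeta)$ *good* if the encoder can produce the key $\zeta$, and the decoder returns $s$ from its $\rho'$-noisy version with probability at least $1-\varepsilon/2$. By Markov's inequality, a uniform message and its encoding fail to be good with probability at most $2q^{-6}/\varepsilon\le2q^{-5}$.

Let $\mathcal X=\{0,\dots,d\}\times\{1,\dots,q^8\}$. A hypothesis in $\mathcal H$ is specified by $s$ and keys $(\zeta_\nu)_{\nu\le q^8}$ such that every $(s,\zeta_\nu)$ is good. It labels $(i,\nu)$ as in part (a), with key $\zeta_\nu$.

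Under every distribution of instances, one $\rho'$-noisy example reveals $s$ with probability at least $1-\varepsilon/2$. Property 3 then gives $n_{\rho'}(\mathcal H,\varepsilon)=1$.

For the lower bound, draw $s$ uniformly and draw the $\zeta_\nu$ as independent encodings of $s$. Replace each bad key by a good key for $s$. If $s$ has no good key, use a fixed member of $\mathcal H$ instead. This defines a prior on $\mathcal H$. Draw $i$ as before, and draw $\nu$ uniformly and independently.

Let $n\le d/(10p)\le q^2$. Among the $n$ training examples and the test example, the probability of a repeated $\nu$ or an originally bad key is at most
$$(n+1)^2q^{-8}+2(n+1)q^{-5}\le\varepsilon.$$
These examples can be coupled to agree, outside this event, with i.i.d. examples from $\mathcal D^\circ_s$, each extended by an independent uniform $\nu$. By (9), every $\rho$-learner has average risk greater than $p/100-\varepsilon$.

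Taking $p=400\varepsilon$ gives $n_\rho(\mathcal H,3\varepsilon)>d/(4000\varepsilon)$. Taking $p=1$ gives $n_\rho(\mathcal H,1/200)>d/10$. Both claims follow from $d\ge c\varepsilon\Lambda$. ∎

## F Proof for Corollary 1

If $\rho\preceq\rho'$, apply Theorem 1. Otherwise, for large $q$, let $\mathcal H_q$ be the class from Theorem 3(b) with $\varepsilon=q^{-1/2}$. One $\rho'$-noisy example gives risk at most $q^{-1/2}$, while $n_\rho(\mathcal H_q,1/200)\ge c\sqrt q$. So the sequence is $\rho'$-learnable but not $\rho$-learnable.

It remains to check that the two variances determine the noise model. Put $a=\rho_-/\gamma$ and $b=\rho_+/\gamma$. Then $v_-=a(1+b)$ and $v_+=b(1+a)$. Their difference determines $a-b$. For fixed $a-b$, the value $v_+$ is strictly increasing in $b$. Thus $a$ and $b$ are determined, and so is $\gamma=1/(1+a+b)$. ∎
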